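\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,xspace,geometry}
\usepackage[round]{natbib}

\newcommand{\mil}{\ensuremath{\mathbf{M}^{\rightarrow}}\xspace}
\newcommand{\ipl}{\ensuremath{\mathbf{Int}}\xspace}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\Pexp}{\ensuremath{\Pi_2^{\mathrm{exp}}}\xspace}
\newcommand{\Sexp}{\ensuremath{\Sigma_2^{\mathrm{exp}}}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Derivability from Implicational Axioms: Exact Complexity and the Size of Proofs and Counter-models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Santos, Vieira and Haeusler proposed to stop proof search in Minimal Implicational Logic (\mil) at a bound computed from the goal. We study such bounds, and the cost of the search, when an axiom scheme is part of the input. Whether an implicational formula $\varphi$ is derivable over \mil from an implicational scheme $\alpha$ has been known to be decidable since the 1960s. We prove that this problem is complete for $\mathrm{coNEXP}^{\mathrm{NP}}$, the second level of the exponential hierarchy. So is the equivalence of two implicational schemes, and both results also hold over full Intuitionistic Logic. In the worst case, $\varphi$ needs $2^{2^{\Theta(|\alpha|+|\varphi|)}}$ distinct instances of $\alpha$. We also show that every fixed extension of \mil that needs counter-models of size $2^{n^{\Omega(1)}}$ is PSPACE-hard. Under a nondeterministic form of the Exponential Time Hypothesis, a finitely axiomatized extension is in coNP exactly when it has counter-models of polynomial size.
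\end{abstract}

\section{Introduction}

Minimal Implicational Logic (\mil) consists of the intuitionistic tautologies written with implication alone. Its decision problem is PSPACE-complete \citep{statman}. \citet{santos} proposed a proof search procedure for it that stops at a height computed from the goal, starting from the Natural Deduction bound of \citet{hirokawa}. They asked for precise bounds for termination, for shorter proofs through sharing, and for smaller counter-models.

Their two examples of failed searches are the formulas of Peirce and Dummett. Such formulas are of interest mainly as \emph{axiom schemes}, and for schemes the basic question is whether one follows from another. We call this problem $DER$: given implicational formulas $\alpha$ and $\varphi$, decide whether $\varphi$ is derivable in \mil from substitution instances of $\alpha$. A prover must now find the instances as well as the derivation. Recognizing redundant axioms and comparing two axiomatizations are problems of this kind.

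For unrestricted propositional calculi the question is undecidable. For $DER$, decidability follows from a theorem of \citet{diego}, but to our knowledge its complexity has not been determined. Let $\Sexp=\mathrm{NEXP}^{\mathrm{NP}}$ be the class of problems accepted in time $2^{\mathrm{poly}(n)}$ with a phase of existential guesses followed by a phase of universal guesses. Let \Pexp be the class of their complements. We prove the following statements.

\begin{itemize}
\item $DER$ is \Pexp-complete, and so is the equivalence of two implicational schemes. The same holds if instances and derivations may use all the connectives of Intuitionistic Logic, \ipl (Theorem~\ref{thm:main}). Thus, unless $\mathrm{NEXP}^{\mathrm{NP}}=\mathrm{NEXP}$, neither derivability nor underivability has certificates that can be checked in exponential time.

\item Let $m=|\alpha|+|\varphi|$. If $\varphi$ is derivable from $\alpha$, then $2^{2^{O(m)}}$ instances of $\alpha$, which can be listed in advance, suffice (Theorem~\ref{thm:upper}). In the worst case $2^{2^{\Omega(m)}}$ distinct instances are necessary, however large they are allowed to be (Theorem~\ref{thm:instances}). This bound is unconditional, and sharing subproofs cannot reduce it.

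\item In every fixed extension of \mil, large counter-models are a source of hardness. If they have size $2^{n^{\Omega(1)}}$, the logic is PSPACE-hard. Under a nondeterministic form of the Exponential Time Hypothesis, a finitely axiomatized extension is in coNP if and only if it has counter-models of polynomial size (Theorem~\ref{thm:fixed}).
\end{itemize}

Section~\ref{sec:logic} fixes the syntax and semantics, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:size} gives the upper bounds on proofs and counter-models. Section~\ref{sec:der} presents the translation behind both lower bounds, with its soundness and completeness. Section~\ref{sec:fixed} treats fixed extensions, and Section~\ref{sec:conc} lists open problems.

\section{Minimal Implicational Logic and its Extensions}
\label{sec:logic}

Unless stated otherwise, formulas are built from atoms with $\to$, which associates to the right. The size $|\alpha|$ counts occurrences of atoms and connectives.

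\begin{definition}
For a set $\Gamma$ of formulas, the \emph{extension} $\mil+\Gamma$ consists of the formulas derivable in \mil from finitely many substitution instances of members of $\Gamma$. The logic $\ipl+\Gamma$ is defined in the same way, with all intuitionistic connectives allowed in instances and derivations.
\end{definition}

We use the completeness of \mil and \ipl for finite Kripke models. If $\Sigma$ is finite and $\Sigma\nvdash\varphi$, there is a finite model in which $\Sigma$ holds at every world and $\varphi$ fails at some world.

In a finite poset $\langle P,\preceq\rangle$, a world $x$ \emph{sees} a set $S$ if $x\preceq y$ for some $y\in S$. We write $\dn S$ for the set of worlds that see $S$. The words ``above'' and ``below'' include equality.

Given a model on $P$, the \emph{value} $\mu(\beta)$ of a formula is the antichain of maximal worlds at which $\beta$ fails. Thus $\beta$ fails at $x$ exactly when $x$ sees $\mu(\beta)$, and a model amounts to a choice of an antichain for each atom. Values are computed by the equation
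\begin{equation}
\label{eq:imp}
\mu(\beta\to\gamma)=\mu(\gamma)\setminus\dn\mu(\beta).
\end{equation}
Indeed, $\beta\to\gamma$ fails at $x$ if and only if some $y\succeq x$ satisfies $\beta$ and not $\gamma$. By persistence, $y$ can be taken in $\mu(\gamma)$.

\begin{definition}
A \emph{frame} $\langle P,\Delta\rangle$ is a finite poset with a nonempty family $\Delta$ of antichains, called \emph{faces}, that is closed under subsets. It is \emph{full} if every antichain is a face. A \emph{valuation} assigns a face to each atom. The frame \emph{validates} $\beta$ if $\mu(\beta)=\emptyset$ under every valuation, and \emph{refutes} $\beta$ otherwise.
\end{definition}

By~\eqref{eq:imp}, the value of every formula is a face, so validity is preserved by substitution. Hence a frame that validates $\Gamma$ validates $\mil+\Gamma$. A full frame is an ordinary Kripke frame, and if it validates $\Gamma$ then it validates $\ipl+\Gamma$.

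For $X\subseteq P$, the \emph{subframe} on $X$ has the induced order and the faces contained in $X$. By~\eqref{eq:imp}, a valuation in the subframe gives the same values in $X$ as in $P$. Therefore subframes inherit validity.

\section{Related Work}
\label{sec:related}

\citet{linial} showed that recognizing axiomatizations of propositional calculi, a problem posed by Tarski, is undecidable. Even a single finitely axiomatized extension of \ipl can be undecidable \citep{shehtman}; see \citet{bokov} for later developments. On the positive side, \citet{diego} proved that finitely many atoms give only finitely many inequivalent formulas of \mil. \citet{mckay} deduced the finite model property for extensions of \ipl by disjunction-free axioms.

The extensions of \ipl by implicational axioms are the intuitionistic \emph{subframe logics} \citep{fine,zakh,cz}. They have counter-models of exponential size, obtained by selecting maximal worlds, and Lemma~\ref{lem:select} is a version of that argument. The \Pexp upper bound over \ipl is implicit in this theory. \citet{mo} give a related NEXP bound for modal satisfiability over a fixed universal class of transitive frames. \citet{rs} study the comparison of tabular intermediate logics, which is NP-complete when the logics are given by finite frames.

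The logic $\mil+\alpha$ can be weaker than the implicational part of $\ipl+\alpha$ (\citealp{wronski}; see also \citealp{jer17}). This is why our frames carry faces. They are a form of the known representation of finite Hilbert algebras \citep{celani}.

\citet{jer20} proves that unification with parameters is \Sexp-complete in several modal logics, and we start from his \Sexp-complete problem. To put it in a convenient form we use restricted dependencies between Boolean variables, as in \citet{pra}. The same paper of Je\v{r}\'abek proves PSPACE-hardness for transitive logics whose frames contain all finite trees. The method of Section~\ref{sec:fixed} also applies to logics that exclude a tree.

For \mil without additional axioms, exponential lower bounds on dag-like Natural Deduction are known \citep{jer25}. Our doubly exponential bound concerns a different resource, the number of instances of a given axiom.

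\section{The Size of Proofs and Counter-models}
\label{sec:size}

In this section, $\Psi$ is the set of subformulas of $\varphi$ and $n=|\Psi|$. In a finite model, put
\[
W=\bigcup_{\psi\in\Psi}\mu(\psi),\qquad
\tau(x)=\{\psi\in\Psi : x\text{ sees }\mu(\psi)\}.
\]
If $x\in W$, then $\tau(x)\neq\emptyset$, and $x\prec y$ implies $\tau(y)\subsetneq\tau(x)$. Call a set $X$ of worlds \emph{closed} if, for each $\psi\in\Psi$, every $x\in X$ that sees $\mu(\psi)$ also sees $\mu(\psi)\cap X$.

\begin{lemma}
\label{lem:select}
\begin{enumerate}[(i)]
\item If $X$ is closed, the valuation $A\mapsto\mu(A)\cap X$ gives each $\psi\in\Psi$ the value $\mu(\psi)\cap X$.
\item Each $x\in W$ belongs to a closed set $X\subseteq W$ with $|X|<2^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from~\eqref{eq:imp} by induction on $\psi$.

For (ii), we prove the bound $2^h-1$ by induction on $h=|\tau(x)|$. Let $\tau'=\{\psi\in\tau(x):x\notin\mu(\psi)\}$, so that $|\tau'|\le h-1$. Choose $y_1,\dots,y_k\in W$ strictly above $x$, with $k$ minimal, such that the sets $\tau(y_i)\subseteq\tau'$ cover $\tau'$. Each of these sets has an element that belongs to no other, so $|\tau(y_i)|\le h-k$. Take $x$ together with the closed sets that the induction hypothesis gives for the $y_i$. The result is closed and has at most $1+k(2^{h-k}-1)\le 2^h-1$ elements.
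\end{proof}

The selected worlds need not be definable in the original model, so Lemma~\ref{lem:select} does not yet say which instances of an axiom to use. The next lemma replaces these worlds by definable classes. Call an instance of $\alpha$ \emph{small} if it uses only atoms of $\varphi$ and has at most $|\alpha|\cdot 2^{Kn}$ distinct subformulas. Here $K$ is a sufficiently large absolute constant.

\begin{lemma}
\label{lem:define}
Let $\varphi$ fail at some world of a finite model $\mathcal M$. There is a frame $\langle Q,\Delta\rangle$ with $|Q|<2^n$ that refutes $\varphi$ and has the following properties.
\begin{enumerate}[(i)]
\item Every formula $\alpha$ refuted by $\langle Q,\Delta\rangle$ has a small instance that fails at some world of $\mathcal M$.
\item The same holds for every $\alpha$ refuted by the full frame on $Q$, if the instance may contain conjunctions.
\end{enumerate}
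\end{lemma}

\begin{proof}
If $S$ and $T$ are values of formulas in $\mathcal M$, then so is $S\setminus\dn T$, by~\eqref{eq:imp}. Since $S$ and $T$ are antichains, so are
\[
S\cap\dn T=S\setminus\dn(S\setminus\dn T),\qquad
S\cap T=S\cap\dn(T\cap\dn S),\qquad
S\setminus T=S\setminus\dn(S\cap T).
\]
Each of these four operations adds a bounded number of subformulas.

\textbf{The classes.} Take a closed $X\subseteq W$ that meets $\mu(\varphi)$ and has size $s<2^n$. For $x\in X$, let $C^0_x$ be the set of worlds that belong to the same sets $\mu(\psi)$ as $x$ and see the same sets $\mu(\psi)$ as $x$, where $\psi$ ranges over $\Psi$. It is a subset of some $\mu(\psi)$ and is obtained with $O(n)$ operations. Put
\[
C^{t+1}_x=\{w\in C^t_x:\text{ for all }y\in X,\ w\text{ sees }C^t_y\text{ iff }x\text{ sees }C^t_y\}.
\]
Each round takes $O(s^2)$ operations. By induction, $x\in C_x^t$, and any two classes of the same round are equal or disjoint.

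The relations $R^t=\{(x,y)\in X^2:x\text{ sees }C^t_y\}$ decrease with $t$. Hence there is $t\le s^2n$ with $R^t=\dots=R^{t+n}$. Call this relation $R$. We claim that
\[
C_x^{i+1}=C_x^{i}\qquad\text{whenever } t+|\tau(x)|\le i\le t+n.
\]
The proof is by induction on $|\tau(x)|$. Let $w\in C^i_x$ and $y\in X$. Since $i-1\ge t$, the world $w$ sees $C^{i-1}_y$ if and only if $(x,y)\in R$. We need the same equivalence for $C^i_y$.
\begin{itemize}
\item If $(x,y)\notin R$, then $w$ does not see $C^i_y\subseteq C_y^{i-1}$.
\item If $x\in C_y^i$, then $w\in C^i_x=C^i_y$.
\item Otherwise $x$ is strictly below a world of $C_y^i$, so $|\tau(y)|<|\tau(x)|$. By the induction hypothesis $C^i_y=C^{i-1}_y$, and $w$ sees this set.
\end{itemize}
This proves the claim. Let $Q$ be the set of classes of round $t+n$. They have been obtained with $O(ns^4)$ operations, and for all $C,C'\in Q$,
\begin{equation}
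\label{eq:stable}
C\subseteq\dn C'\quad\text{or}\quad C\cap\dn C'=\emptyset .
\end{equation}

\textbf{The frame.} Order $Q$ by $C\preceq C'$ iff $C\subseteq\dn C'$. This relation is antisymmetric because the classes are antichains. The faces are the subsets of the antichains $Q_\psi=\{C\in Q:C\subseteq\mu(\psi)\}$, for $\psi\in\Psi$.

For an antichain $S$ of $Q$, let $S^*$ be the union of its classes. By~\eqref{eq:stable}, $S^*$ is an antichain of $\mathcal M$, and
\[
(S\setminus\dn T)^*=S^*\setminus\dn T^*.
\]
So the map $S\mapsto S^*$ commutes with the evaluation of formulas, and it sends only $\emptyset$ to $\emptyset$.

The union $X'$ of all classes is closed. Indeed, if $w$ is in the class of $x\in X$ and sees $\mu(\psi)$, then $x$ is below some $y\in X\cap\mu(\psi)$. By~\eqref{eq:stable}, $w$ sees the class of $y$, which is contained in $\mu(\psi)\cap X'$. Now $Q_A^*=\mu(A)\cap X'$ for each atom $A$ of $\varphi$, and $X'$ meets $\mu(\varphi)$. By Lemma~\ref{lem:select}(i), the valuation $A\mapsto Q_A$ refutes $\varphi$.

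\textbf{The instances.} If $S=\{C_1,\dots,C_k\}\subseteq Q_\psi$, then
\[
S^*=\mu(\psi)\setminus\bigl(\cdots(\mu(\psi)\setminus C_1)\cdots\setminus C_k\bigr),
\]
which takes $O(s)$ further operations. Suppose a valuation $\nu$ refutes $\alpha$ in $\langle Q,\Delta\rangle$. Replace each atom $A$ of $\alpha$ by the formula just obtained for $\nu(A)^*$. The instance is small, and its value in $\mathcal M$ is $\nu(\alpha)^*\neq\emptyset$. This proves (i).

For (ii), note that for any antichain $S$ of $Q$, the set $S^*$ is the value of the conjunction of the formulas for its classes. For $S=\emptyset$ we use $\varphi\to\varphi$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Let $\varphi$ have $n$ subformulas. For any set $\Gamma$ of formulas, the following are equivalent:
\begin{enumerate}[(i)]
\item $\varphi\in\mil+\Gamma$;
\item every frame with fewer than $2^n$ worlds that validates $\Gamma$ validates $\varphi$;
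\item $\varphi$ is derivable from small instances of members of $\Gamma$.
\end{enumerate}
The same holds for $\ipl+\Gamma$, with full frames in (ii) and with conjunctions allowed in (iii). For $\Gamma=\{\alpha\}$, there are at most $2^{2^{O(|\alpha|+|\varphi|)}}$ small instances.
\end{theorem}

\begin{proof}
Only the implication from (ii) to (iii) needs an argument. Up to isomorphism there are finitely many frames with fewer than $2^n$ worlds. So (ii) already holds for a finite subset of $\Gamma$, and we may assume that $\Gamma$ is finite. Then the set $\Sigma$ of small instances is finite. If $\Sigma\nvdash\varphi$, take a finite model in which $\Sigma$ holds everywhere and $\varphi$ does not. The frame of Lemma~\ref{lem:define} refutes $\varphi$ and validates $\Gamma$, against (ii). For \ipl, use the full frame on $Q$.

Finally, a formula with $\ell$ distinct subformulas over at most $n$ atoms is described by $O(\ell\log(\ell+n))$ bits. This gives the count.
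\end{proof}

\section{The Derivability Problem}
\label{sec:der}

We now show that the bounds of Section~\ref{sec:size} reflect the real difficulty of $DER$. A counter-model must refute $\varphi$ under \emph{some} valuation and satisfy $\alpha$ under \emph{all} valuations. We store one table of exponential size in the order of the frame, and let the valuations of $\alpha$ range over further tables. The main task is to make every valuation that refutes $\alpha$ read the first table correctly.

\subsection{Specifications}

\begin{definition}
A \emph{specification} consists of finitely many atoms, called \emph{labels}, a \emph{root label} $R$, and finitely many conditions of the form
\begin{equation}
\label{eq:cond}
\text{every world of $X$ that sees all of $Z_1,\dots,Z_k$ sees one of $Y_1,\dots,Y_l$,}
\end{equation}
where $k,l\ge0$. A \emph{realization} in a frame assigns a face to each label so that $R$ is nonempty and all conditions hold.
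\end{definition}

We identify a label with its face. For each label $X$, the conditions can impose any formula in conjunctive normal form (CNF) on the set of labels that a world of $X$ sees. We write ``$X$ sees $Y$'' when every world of $X$ must see $Y$, and ``$X$ avoids $Y$'' when none may.

To condition~\eqref{eq:cond} we associate the formula
\[
(Z_1\to X)\to\dots\to(Z_k\to X)\to Y_1\to\dots\to Y_l\to X .
\]
The \emph{formula of a specification} is $\kappa_1\to\dots\to\kappa_t\to R$, where the $\kappa_i$ are the formulas of its conditions. Its size is linear in that of the specification.

\begin{lemma}
\label{lem:spec}
A frame refutes the formula of a specification if and only if the specification has a realization in it. Moreover, any refuting valuation becomes a realization when all labels are restricted to the worlds above a suitable world $r$.
\end{lemma}

\begin{proof}
Since $X$ is an antichain, \eqref{eq:imp} shows that $\mu(\kappa_i)$ is the set of worlds violating the $i$-th condition. So the value of the whole formula is the set of worlds of $R$ that see no violation. Under a realization this set is $R\ne\emptyset$. Conversely, let $r$ belong to it, and restrict all labels to the worlds above $r$. These worlds see the same labels as before, so all conditions hold.
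\end{proof}

\subsection{A Translation into Axioms}

\begin{definition}
A \emph{table problem} is a CNF $\chi$ whose variables are divided into nonempty lists $\bar v=v_1,\dots,v_p$ and $\bar u=u_1,\dots,u_q$, a single variable $c$, and lists $\bar g,\bar h,\bar z$. For $f:\{0,1\}^p\to\{0,1\}$, let $E_f$ be the set of assignments $(v,f(v),u)$ to $\bar v,c,\bar u$. A \emph{solution for $f$} extends every member of $E_f$ to an assignment satisfying $\chi$, in such a way that the values of $\bar g$ depend only on $u$ and those of $\bar h$ only on $v$.
\end{definition}

\begin{lemma}
\label{lem:table}
It is \Pexp-hard to decide whether a table problem has a solution for every $f$.
\end{lemma}

\begin{proof}
By \citet[Theorem~2.3]{jer20}, it is \Sexp-complete to decide the truth of sentences
\[
\exists X_1\subseteq\{0,1\}^p\ \ \forall X_2\subseteq\{0,1\}^p\ \ \exists t_1,\dots,t_k\in\{0,1\}^p\ \ \theta .
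\]
Here $p$ is in unary, and $\theta$ is a Boolean combination of bits of the $t_a$ and statements $t_a\in X_j$.

Let $\bar u$ list the bits of $t_1,\dots,t_k$. Let $\bar g$ consist of variables $g_{a,1},g_{a,2}$ for $a\le k$, and let $\bar h$ be one variable $h$. Consider a circuit that checks two things:
\begin{itemize}
\item for every $a$, if $t_a=\bar v$ then $g_{a,1}=c$ and $g_{a,2}=h$;
\item $\theta$ is false when each statement $t_a\in X_j$ is replaced by $g_{a,j}$.
\end{itemize}
Let $\chi$ be the usual CNF saying that this circuit accepts, with $\bar z$ for the gates.

In a solution for $f$, taking $v=t_a$ shows that $g_{a,1}=f(t_a)$ and $g_{a,2}=h(t_a)$. Hence a solution for $f$ exists if and only if, for $X_1=f^{-1}(1)$, some $X_2$ makes $\theta$ false for all $t_1,\dots,t_k$. So every $f$ has a solution if and only if the sentence is false.
\end{proof}

Fix a table problem. Put $D=p+q+1$, and let $y_1,\dots,y_D$ be the list $\bar v,c,\bar u$. We define a specification $\mathcal S$ with root label $S_0$. Its other labels are
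\begin{itemize}
\item $S_j,M_j,A_j,B_j$ for $1\le j\le 2D$;
\item $T_d^b$ for $1\le d\le D$ and $U_d^b$ for $1\le d\le q$, where $b\in\{0,1\}$;
\item one label $E$.
\end{itemize}
We also write $[y_d=0]$ for $M_{2d-1}$ and $[y_d=1]$ for $M_{2d}$, and call these the \emph{markers} of $y_d$. Both $T_0^b$ and $U_0^b$ stand for $S_0$. The conditions are listed below, and a requirement that mentions a nonexistent label is omitted.

\begin{enumerate}[(a)]
\item $S_j$ sees $S_{j+1}$, and $S_{j+1}$ avoids $S_j$.
\item $S_j$ sees $M_j$, $M_j$ avoids $S_j$, and $S_{j+1}$ avoids $M_j$.
\item $M_j$ sees $A_j$ and $B_j$, and avoids $A_{j-1}$ and $B_{j+1}$. Also, $A_j$ sees $A_{j+1}$, and $B_j$ sees $B_{j-1}$.
\item $T_d^b$ avoids $[y_d=1-b]$. The label $T_{d-1}^b$ sees both $T_d^0$ and $T_d^1$, except that for $d=p+1$ each of its worlds need only see one of them. The label $T_D^b$ sees $E$.
\item Every world of $E$ sees at least one marker of each $y_d$.
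\item $U_d^b$ avoids $[u_d=1-b]$, and $U_{d-1}^b$ sees both $U_d^0$ and $U_d^1$. Every world of $U_q^b$ sees at least one marker of each variable in $\bar u$, and both markers of each variable in $\bar v,c$.
\end{enumerate}

The specification $\mathcal S'$ extends $\mathcal S$ with labels $[x=0]$ and $[x=1]$ for each variable $x$ in $\bar g,\bar h,\bar z$, and with the following conditions.

\begin{enumerate}[(a)]
\setcounter{enumi}{6}
\item Every world of $E$ sees exactly one of $[x=0]$ and $[x=1]$. For each clause of $\chi$, it sees the label of one of the literals of that clause.
\item For $x$ in $\bar g$, no world of $U_q^b$ sees both $[x=0]$ and $[x=1]$. For $x$ in $\bar h$, no world of $T_{p+1}^b$ sees both.
\end{enumerate}

Let $\varphi_\chi$ be the formula of $\mathcal S$, and let $\alpha_\chi$ be the formula of $\mathcal S'$. Both have size linear in that of the table problem and can be computed in polynomial time.

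\subsection{Soundness}

We show that if $\varphi_\chi$ follows from $\alpha_\chi$, then every $f$ has a solution.

\begin{definition}
The poset $P_f$ has worlds $s_0,\dots,s_{2D}$, worlds $m_1,\dots,m_{2D}$, and \emph{nodes}. The nodes are the restrictions of members of $E_f$ to arbitrary sets of variables. Apart from equality, the order is as follows.
\begin{itemize}
\item The world $s_0$ is below every world.
\item If $i\le j$, then $s_i\preceq s_j$ and $s_i\preceq m_j$.
\item A node is below each node that extends it.
\item A node is below $m_{2d-1+b}$ unless it assigns $1-b$ to $y_d$.
\end{itemize}
\end{definition}

The full frame on $P_f$ has a \emph{standard realization} of $\mathcal S$. Put $S_j=\{s_j\}$, $M_j=\{m_j\}$, $A_j=\{m_1,\dots,m_j\}$, $B_j=\{m_j,\dots,m_{2D}\}$ and $E=E_f$. Let $T_d^b$ consist of the nodes with domain $\{y_1,\dots,y_d\}$ that assign $b$ to $y_d$. Let $U_d^b$ consist of the nodes with domain $\{u_1,\dots,u_d\}$ that assign $b$ to $u_d$. Conditions (a)--(f) follow directly from the definition of the order. Thus this frame refutes $\varphi_\chi$.

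\begin{lemma}
\label{lem:sound}
In every realization of $\mathcal S'$ in the full frame on $P_f$, we have $E_f\subseteq E$. Extending each $e\in E_f$ by $x=b$ whenever $e$ sees $[x=b]$ gives a solution for $f$.
\end{lemma}

\begin{proof}
\textbf{The markers are determined.} By (a) and (b), there is a strictly increasing chain of $2D+2$ worlds that belong, in this order, to $S_0,\dots,S_{2D},M_{2D}$. A chain containing a node has at most $D+3<2D+2$ worlds. So this chain is $s_0,\dots,s_{2D},m_{2D}$, and $s_j\in S_j$ for all $j$.

By (b), some world of $M_j$ is strictly above $s_j$ and, if $j<2D$, not above $s_{j+1}$. It can only be $m_j$. By (c), no world of $M_j$ sees $M_i$ for $i\ne j$: it would see $A_{j-1}$ if $i<j$, and $B_{j+1}$ if $i>j$. Every world is below some $m_i$, so every world of $M_j$ is below $m_j$. As $M_j$ is an antichain, $M_j=\{m_j\}$.

It follows that a world which sees a marker of every $y_d$, but not both markers of $y_D$, is a node. Indeed, $s_{2D}$ and the $m_j$ see only one marker, and the other $s_j$ see both markers of $y_D$.

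\textbf{The required nodes are labelled.} Fix $v\in\{0,1\}^p$. Following (d) from $s_0$ along the bits of $v$, we reach a world $t_v\in T_{p+1}^b$ for some $b$. For any $u$, we can continue from $t_v$ along the bits of $u$ and then to a world of $E$. That world sees no marker contradicting $(v,b,u)$, since it is above all worlds on the path. By (e) it is a node, and so it is the node $(v,b,u)$. Hence $b=f(v)$. Moreover, all the nodes $(v,f(v),u)$ belong to $E$ and are above $t_v$.

Similarly, following (f) along any $u$, we reach a world of $U_q^0\cup U_q^1$. The markers it sees show that it is the node with domain $\bar u$ and values $u$. This node is below $(v,f(v),u)$ for every $v$.

\textbf{The solution.} By (g), the extension in the statement is well defined and satisfies $\chi$. By (h), applied to the node $u$ and to $t_v$, the values of $\bar g$ depend only on $u$ and those of $\bar h$ only on $v$.
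\end{proof}

Consequently, if some $f$ has no solution, the full frame on $P_f$ validates $\alpha_\chi$ and refutes $\varphi_\chi$. In that case $\varphi_\chi\notin\ipl+\alpha_\chi$.

\subsection{Completeness}

For the converse we have to consider arbitrary frames, which need not resemble $P_f$.

\begin{lemma}
\label{lem:complete}
If every $f$ has a solution, then $\varphi_\chi\in\mil+\alpha_\chi$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:spec}, it is enough to turn a realization of $\mathcal S$ in any frame into a realization of $\mathcal S'$ in the same frame.

Choose $r\in S_0$. Starting at $r$, use (d) to choose a tree of witnesses indexed by partial assignments. At each variable of $\bar v$ or $\bar u$, choose one successor for each value. At $c$, choose a single successor. The values chosen at $c$ define a function $f$. At the end of the path for $e\in E_f$, choose a world $t_e\in E$. By (d) and (e), the world $t_e$ sees exactly the markers that agree with $e$. In particular, the $t_e$ are distinct. Choose a second tree of witnesses from $r$ using (f).

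Shrink $S_0$, $E$ and all the $T_d^b$ and $U_d^b$ to the chosen worlds. They remain faces, and (a)--(f) still hold. Take a solution for $f$, and for $x$ in $\bar g,\bar h,\bar z$ put
\[
[x=b]=\{t_e:\text{ the extension of $e$ assigns $b$ to $x$}\}.
\]
These are subsets of $E$, hence faces. As $E$ is an antichain, $t_e$ sees $[x=b]$ exactly when it belongs to it. So (g) holds.

The world chosen at the end of the path for $u$ in the second tree sees no marker contradicting $u$. If it is below $t_e$, then $e$ agrees with $u$. All such $e$ give the same values to $\bar g$. Likewise, the world of $T_{p+1}^{f(v)}$ chosen for $v$ is below $t_e$ only if $e$ agrees with $v$, and all such $e$ give the same values to $\bar h$. So (h) holds.
\end{proof}

\subsection{Complexity and Number of Instances}

\begin{theorem}
\label{thm:main}
For implicational formulas $\alpha,\beta,\varphi$ given as input, each of the following problems is \Pexp-complete under polynomial-time many-one reductions:
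\begin{enumerate}[(i)]
\item whether $\varphi\in\mil+\alpha$;
\item whether $\mil+\alpha=\mil+\beta$;
\item the same two problems with \ipl in place of \mil.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Membership.} To recognize $\varphi\notin\mil+\alpha$, guess a poset with fewer than $2^{|\varphi|}$ worlds and antichains $\mu(A)$ for the atoms of $\varphi$, and check that $\mu(\varphi)\neq\emptyset$. Take as faces the subsets of these antichains. Then choose universally a face for each atom of $\alpha$, and check that the value of $\alpha$ is empty. This takes exponential time. It is correct by Theorem~\ref{thm:upper}, because discarding faces preserves validity. For \ipl, let all antichains be faces. Equality of two extensions is the conjunction of two derivability statements.

\textbf{Hardness.} If every $f$ has a solution, then $\varphi_\chi\in\mil+\alpha_\chi$ by Lemma~\ref{lem:complete}. Otherwise $\varphi_\chi\notin\ipl+\alpha_\chi$ by Lemma~\ref{lem:sound}. So Lemma~\ref{lem:table} gives the hardness of both derivability problems.

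For equality, let $\beta=(\alpha\to\varphi\to A)\to A$ with $A$ a new atom. Then $\beta$ follows from $\alpha$ and $\varphi$. Conversely, substituting $\alpha$ or $\varphi$ for $A$ derives each of them from $\beta$. So $\alpha$ and $\beta$ give the same extension if and only if $\varphi$ is derivable from $\alpha$.
\end{proof}

The same translation shows that the number of instances in Theorem~\ref{thm:upper} is optimal, up to the constant in the top exponent.

\begin{theorem}
\label{thm:instances}
For each $p\ge1$ there are implicational formulas $\alpha$ and $\varphi$ of size $O(p)$ such that $\varphi\in\mil+\alpha$, but every set of instances of $\alpha$ from which $\varphi$ is derivable has at least $2^{2^p-1}$ members. This holds even for derivations in \ipl, and for instances with arbitrary atoms and connectives.
\end{theorem}

\begin{proof}
Take $q=p$, let $\bar g$ be one variable $g$, and let $\bar h$ be empty. Let $\chi$ be a CNF of size $O(p)$, with gate variables $\bar z$, saying that $\bar u=\bar v$ implies $g=c$. Every $f$ has a solution, and in each solution the value of $g$ at $u$ is $f(u)$. Put $\alpha=\alpha_\chi$ and $\varphi=\varphi_\chi$. Lemma~\ref{lem:complete} gives $\varphi\in\mil+\alpha$.

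Let $\mathcal M_f$ be the model on $P_f$ given by the standard realization, with all other atoms true everywhere. Suppose that $\varphi$ is derivable from a set $\Sigma$ of instances. Since $\varphi$ fails in $\mathcal M_f$, some instance $\sigma(\alpha)\in\Sigma$ fails at a world of $\mathcal M_f$. Then the valuation $X\mapsto\mu(\sigma(X))$ refutes $\alpha$ in the full frame on $P_f$.

By Lemma~\ref{lem:spec}, restricting this valuation to the worlds above some $r$ realizes $\mathcal S'$. By Lemma~\ref{lem:sound}, all members of $E_f$ are above $r$, so the restriction does not change what they see. The same lemma now gives, for every $u$,
\[
f(u)=1\quad\text{iff}\quad \sigma([g=1])\text{ fails in $\mathcal M_f$ at the node }(\bar 0,f(\bar 0),u).
\]
The worlds above this node are the node itself and $D$ of the worlds $m_j$. The submodel they form depends only on $u$ and $f(\bar0)$. Hence $\sigma$ and the single bit $f(\bar 0)$ determine $f$. Each member of $\Sigma$ therefore fails in at most two of the $2^{2^p}$ models $\mathcal M_f$.
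\end{proof}

\subsection{Examples}

\begin{example}
By~\eqref{eq:imp}, the Peirce formula $((A\to B)\to A)\to A$ has the value $A\cap\dn(B\setminus\dn A)$. The Dummett formula
\[
\delta=((A\to B)\to C)\to((B\to A)\to C)\to C
\]
has the value $C\cap\dn(B\setminus\dn A)\cap\dn(A\setminus\dn B)$. A frame that refutes $\delta$ thus has a world $x$ below incomparable worlds $y$ and $z$, where all three singletons are faces. Then $A=\{x\}$ and $B=\{y\}$ refute the Peirce formula. By Theorem~\ref{thm:upper}, $\delta$ is derivable from it. The full frame on a chain of two worlds shows that the converse fails.
\end{example}

\begin{example}
The following is an instance of Wro\'nski's phenomenon. Let $\alpha$ be the formula of this specification: the root label sees $X$ and $Y$; these two avoid each other and both see $F$; and every world of $F$ sees $X$ or $Y$. In a realization, $X$ and $Y$ are disjoint nonempty subsets of $F$. So the three-world fork whose faces have at most one element validates $\alpha$ and refutes $\delta$. On the other hand, every full frame containing a fork refutes $\alpha$. Hence $\delta$ belongs to $\ipl+\alpha$ but not to $\mil+\alpha$.
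\end{example}

\section{Counter-models in a Fixed Extension}
\label{sec:fixed}

Let $L$ be a consistent extension of \mil, not necessarily finitely axiomatized. An \emph{$L$-frame} is a frame validating $L$. Let $N_L(n)$ be the least number such that every $\varphi\notin L$ with at most $n$ subformulas is refuted by an $L$-frame with at most $N_L(n)$ worlds. By Theorem~\ref{thm:upper}, $N_L(n)<2^n$. We show that a counter-model which cannot be made smaller can be reused to carry out a computation.

\begin{definition}
An \emph{$n$-tree} in a frame is a rooted tree whose vertices are worlds, coloured with $0,\dots,n$, such that:
\begin{itemize}
\item the root, and no other vertex, has colour $0$;
\item each colour class is a face;
\item each child of a vertex $x$ is strictly above $x$, and is the only vertex of its colour above $x$.
\end{itemize}
\end{definition}

In an $n$-tree, a vertex has at most $n$ children and a branch has at most $n+1$ vertices.

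\begin{lemma}
\label{lem:tree}
Some $L$-frame contains an $n$-tree with $N_L(n)$ vertices.
\end{lemma}

\begin{proof}
Take $\varphi\notin L$, with subformulas $\psi_1,\dots,\psi_{n'}$ where $n'\le n$, whose smallest refuting $L$-frame $\langle P,\Delta\rangle$ has $N_L(n)$ worlds. Fix a refuting valuation and $r\in\mu(\varphi)$, and give $r$ colour $0$.

For $y\neq r$, the set $P\setminus\{y\}$ is not closed, by minimality and Lemma~\ref{lem:select}(i). So there are $x\prec y$ and $i$ such that $y$ is the only world of $\mu(\psi_i)$ above $x$. Give $y$ the colour $i$ and the parent $x$. Parents descend strictly in the order, so they define a tree with root $r$. Each colour class is contained in the value of a formula, and hence is a face.
\end{proof}

An \emph{$n$-ary rule} is a Boolean circuit that decides whether a word follows from a set of at most $n$ words, all of one fixed length. A \emph{derivation} is a finite tree of words in which each word follows from its children. It \emph{fits} an $n$-tree if it has the shape of a subtree containing the root.

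\begin{lemma}
\label{lem:simulate}
From $n$ in unary, an $n$-ary rule and a word $w$, one can compute in polynomial time a formula $\gamma$ with two properties.
\begin{enumerate}[(i)]
\item If any frame refutes $\gamma$, then $w$ has a derivation.
\item If a derivation of $w$ fits an $n$-tree in a frame, then that frame refutes $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{message} is a word together with a counter in $\{0,\dots,n\}$. A \emph{record} is a bit string of fixed length. It begins with a message, and goes on to encode a set $J\subseteq\{1,\dots,n\}$ and an expected message for each $j\in J$. It is \emph{correct} if its word follows from the expected words and every expected counter is one less than its own. By appending gate values to records, we can express correctness by a CNF of polynomial size.

Let $\gamma$ be the formula of the following specification. The labels are $W_i$ and $W_{i,a,b}$, where $0\le i\le n$, $a$ is a position in a record, and $b$ is a bit. The root label is $W_0$. Every world of $W_i$ must satisfy these conditions:
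\begin{itemize}
\item For each $a$, it sees exactly one of $W_{i,a,0}$ and $W_{i,a,1}$. The record so determined is correct, and if $i=0$ its message is $(w,n)$.
\item For each $j\in J$, it sees $W_j$. If bit $a$ of the message expected for $j$ is $b$, it does not see $W_{j,a,1-b}$.
\end{itemize}
These conditions form a CNF of polynomial size.

For (i), take a realization, a world $x\in W_i$, and $j$ in the set $J$ of its record. Some $y\in W_j$ is above $x$. Since $x$ sees every label that $y$ sees, the message of $y$ as a world of $W_j$ is the expected one. By induction on the counter, the word of every such record has a derivation.

For (ii), place the derivation on the $n$-tree. Give each vertex used its record, taking for $J$ the colours of its children in the derivation. Let $W_i$ consist of the used vertices of colour $i$, and let $W_{i,a,b}$ consist of those among them whose bit $a$ is $b$. These sets are faces. A used vertex is below no other vertex of its own colour, and for $j\in J$ its child is the only vertex of colour $j$ above it. So all conditions hold.
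\end{proof}

For the last part of the next theorem we use the following hypothesis. It is an almost-everywhere form of the nondeterministic Exponential Time Hypothesis \citep[cf.][]{carmosino}. Refutation systems are meant in the sense of \citet{cook}.

\begin{quote}
\textbf{(H)} For every refutation system for classical 3-CNFs there is $\eta>0$ such that, for all large $k$, some unsatisfiable 3-CNF in $k$ variables has no refutation of size less than $2^{\eta k}$.
\end{quote}

\begin{theorem}
\label{thm:fixed}
Let $L$ be any consistent extension of \mil.
\begin{enumerate}[(i)]
\item If $N_L(n)\ge2^{n^\varepsilon}$ for some $\varepsilon>0$ and all large $n$, then $L$ is PSPACE-hard.
\item If $L$ is finitely axiomatized and $N_L$ is polynomially bounded, then $L\in\mathrm{coNP}$.
\item Assume (H). If $L\in\mathrm{coNP}$, then $N_L$ is polynomially bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
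(i) Let the \emph{rank} of a vertex be the largest height of a complete binary tree of which its subtree contains a subdivision. The vertices of maximum rank form a path from the root, since two on different branches would give a larger rank. By induction, a tree of rank $k$ with at most $n$ children per vertex and at most $n+1$ vertices per branch has at most $(n+1)^{2k+1}$ vertices.

Given a prenex quantified Boolean sentence with $k$ variables, we can thus choose $n$ polynomial in $k$ so that the tree of Lemma~\ref{lem:tree} has rank at least $k$. Let the words encode assignments to initial segments of the quantifier prefix. A word $w$ follows
\begin{itemize}
\item from $\{w\}$;
\item from $\{w0\}$ or from $\{w1\}$, if the next quantifier is existential;
\item from $\{w0,w1\}$, if the next quantifier is universal;
\item from $\emptyset$, if $w$ is total and satisfies the matrix.
\end{itemize}
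The empty assignment has a derivation if and only if the sentence is true. In that case a derivation fits the tree, since the first clause carries a word along a subdivided edge. By Lemma~\ref{lem:simulate}, the sentence is true if and only if $\gamma\notin L$. As PSPACE is closed under complement, $L$ is PSPACE-hard.

(ii) Guess a frame of polynomial size and a refuting valuation, as in the proof of Theorem~\ref{thm:main}. By Lemma~\ref{lem:select}, if the frame refutes an axiom $\alpha$, it does so under a valuation that uses fewer than $2^{|\alpha|}$ worlds altogether. For fixed $\alpha$, all such valuations can be tested in polynomial time.

(iii) Consider a 3-CNF in $k$ variables, without repeated clauses. Let the words encode intervals of assignments in lexicographic order. An interval follows from any set of at most $n$ intervals that cover it. A single assignment that falsifies the CNF follows from $\emptyset$. Let $\gamma$ be the formula of Lemma~\ref{lem:simulate} for the interval of all assignments.

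If $\gamma\notin L$, the CNF is unsatisfiable. The converse holds when $N_L(n)\ge(n+1)2^k$. In that case the tree of Lemma~\ref{lem:tree} has at least $2^k$ leaves, and distributing the assignments over them from left to right gives a derivation that fits.

Since $L\in\mathrm{coNP}$, we obtain a sound refutation system whose refutations consist of $n$ in unary and a certificate for $\gamma\notin L$. They have size at most $(n+k)^e$ for a constant $e$. We add truth tables to make the system complete.

Suppose that $N_L$ is not polynomially bounded. Let $\eta>0$ and $C>2e/\eta$. For infinitely many $n$ we have $N_L(n)\ge(n+1)n^C$. For each large such $n$, put $k=\lfloor C\log_2n\rfloor$. Every unsatisfiable 3-CNF in $k$ variables then has a refutation of size at most $(2n)^e<2^{\eta k}$. This contradicts (H).
\end{proof}

\begin{example}
Order the binary words of length at most $k$ by putting $x\prec y$ if $y$ is a child of $x$ or $|y|\ge|x|+2$. Colouring nonempty words by their length and last bit gives a $2k$-tree of rank $k$ in the full frame. Of any two chains of three worlds, one has its first world below the last world of the other. So these frames validate the formula $\alpha$ of the specification that asks for two such chains avoiding each other. The proof of Theorem~\ref{thm:fixed}(i) then shows that $\mil+\alpha$ is PSPACE-hard, although $\alpha$ excludes a tree with seven worlds.
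\end{example}

\section{Conclusion}
\label{sec:conc}

We determined the complexity of deriving one implicational axiom from another, over both \mil and \ipl. A search for such a derivation can be stopped at a bound computed from the input, but it may need doubly exponentially many instances of the axiom. We also showed that, in every fixed extension, the size of the smallest counter-models yields lower bounds on complexity. Three questions remain open.

\begin{itemize}
\item \textbf{The substitution rule.} Theorem~\ref{thm:instances} bounds the size of any derivation that displays the instances it uses, whether as a tree or as a dag. It does not bound derivations that substitute into formulas already derived. Do these also need doubly exponential size?

\item \textbf{Intermediate counter-model sizes.} Is there a finitely axiomatized $L$ for which $N_L$ is neither polynomially bounded nor at least $2^{n^{\Omega(1)}}$? If not, Theorem~\ref{thm:fixed} gives an unconditional dichotomy between membership in coNP and PSPACE-hardness.

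\item \textbf{Recognizing easy axioms.} Is it decidable, given $\alpha$, whether $\mil+\alpha$ has counter-models of polynomial size?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Bokov(2015)]{bokov}
Bokov, G.~V. (2015). On the number of variables in undecidable superintuitionistic propositional calculi. arXiv:1504.03358.

\bibitem[Carmosino et~al.(2016)]{carmosino}
Carmosino, M., Gao, J., Impagliazzo, R., Mihajlin, I., Paturi, R., and Schneider, S. (2016). Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. In \emph{ITCS 2016}.

\bibitem[Celani and Cabrer(2005)]{celani}
Celani, S.~A. and Cabrer, L.~M. (2005). Duality for finite Hilbert algebras. \emph{Discrete Mathematics}, 305.

\bibitem[Chagrov and Zakharyaschev(1997)]{cz}
Chagrov, A. and Zakharyaschev, M. (1997). \emph{Modal Logic}. Oxford University Press.

\bibitem[Cook and Reckhow(1979)]{cook}
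Cook, S.~A. and Reckhow, R.~A. (1979). The relative efficiency of propositional proof systems. \emph{Journal of Symbolic Logic}, 44.

\bibitem[Diego(1966)]{diego}
Diego, A. (1966). \emph{Sur les alg\`ebres de Hilbert}. Gauthier-Villars.

\bibitem[Fine(1985)]{fine}
Fine, K. (1985). Logics containing K4. Part II. \emph{Journal of Symbolic Logic}, 50.

\bibitem[Hirokawa(1991)]{hirokawa}
Hirokawa, S. (1991). Number of proofs for implicational formulas. \emph{RIMS K\^oky\^uroku}, 772.

\bibitem[Je\v{r}\'abek(2017)]{jer17}
Je\v{r}\'abek, E. (2017). Proof complexity of intuitionistic implicational formulas. \emph{Annals of Pure and Applied Logic}, 168. arXiv:1512.05667.

\bibitem[Je\v{r}\'abek(2020)]{jer20}
Je\v{r}\'abek, E. (2020). Rules with parameters in modal logic II. \emph{Annals of Pure and Applied Logic}, 171. arXiv:1905.13157.

\bibitem[Je\v{r}\'abek(2025)]{jer25}
Je\v{r}\'abek, E. (2025). A simplified lower bound for implicational logic. \emph{Bulletin of Symbolic Logic}, 31(1):53--87.

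\bibitem[Linial and Post(1949)]{linial}
Linial, S. and Post, E.~L. (1949). Recursive unsolvability of the deducibility, Tarski's completeness, and independence of axioms problems of propositional calculus (abstract). \emph{Bulletin of the American Mathematical Society}, 55.

\bibitem[McKay(1968)]{mckay}
McKay, C.~G. (1968). The decidability of certain intermediate propositional logics. \emph{Journal of Symbolic Logic}, 33.

\bibitem[Michaliszyn and Otop(2013)]{mo}
Michaliszyn, J. and Otop, J. (2013). Elementary modal logics over transitive structures. In \emph{CSL 2013}, LIPIcs 23, pages 563--577.

\bibitem[Peterson et~al.(2001)]{pra}
Peterson, G., Reif, J., and Azhar, S. (2001). Lower bounds for multiplayer noncooperative games of incomplete information. \emph{Computers and Mathematics with Applications}, 41.

\bibitem[Rz\k{a}\.zewski and Stronkowski(2025)]{rs}
Rz\k{a}\.zewski, P. and Stronkowski, M. (2025). Tabular intermediate logics comparison. arXiv:2509.06841.

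\bibitem[Santos et~al.(2019)]{santos}
Santos, J.~B., Vieira, B.~L., and Haeusler, E.~H. (2019). A sequent calculus proof search procedure and counter-model generation based on natural deduction bounds. arXiv:1905.02059.

\bibitem[Shehtman(1978)]{shehtman}
Shehtman, V.~B. (1978). An undecidable superintuitionistic propositional calculus. \emph{Soviet Mathematics Doklady}, 19.

\bibitem[Statman(1979)]{statman}
Statman, R. (1979). Intuitionistic propositional logic is polynomial-space complete. \emph{Theoretical Computer Science}, 9:67--72.

\bibitem[Wro\'nski(1980)]{wronski}
Wro\'nski, A. (1980). On reducts of intermediate logics. \emph{Bulletin of the Section of Logic}, 9.

\bibitem[Zakharyaschev(1996)]{zakh}
Zakharyaschev, M. (1996). Canonical formulas for K4. Part II: Cofinal subframe logics. \emph{Journal of Symbolic Logic}, 61.

\end{thebibliography}

\end{document}
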